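# Sequential Representation Formulae for Non-Lipschitz Mappings and the Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

We represent the G-normal cone and the Clarke normal cone to the graph of a mapping from a smooth Banach space, or an Asplund space, into $\mathbb R^m$ by sequential limits of subgradients of its scalarizations, provided the mapping has local modulus of continuity $o(\sqrt{r\log\log(1/r)})$. Under the same condition on the constraints we prove an approximate Lagrange principle for lower semicontinuous objectives. Both results fail on $c_0$ if $o$ is replaced by $O$. On $\ell_2$ the modulus $\sqrt r\log^\gamma(1/r)$ suffices exactly when $\gamma\le 1/4$. The formulae also fail for a mapping $\mathbb R^3\to\mathbb R^2$ that is Hölder of every order below $1/2$ near the point in question.

## 1. Introduction

Normals to the epigraph of a lower semicontinuous function $f$ can be computed from subgradients of the functions $\lambda f$, $\lambda>0$. This is due to Rockafellar [15] in finite dimensions. It was carried to Fréchet smooth spaces by Ioffe [8] and Borwein and Ioffe [1], and to all $\beta$-smooth spaces by Ivanov [9]; for Asplund spaces see also [12]. The delicate step is the approximation of horizontal normals ([9], Proposition 1.4). It needs no continuity of $f$.

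We ask what remains of this for several functions at once. Can the normals to the graph of a continuous $\Phi:X\to\mathbb R^m$ be computed from subgradients of the functions $\langle y,\Phi\rangle$? This way of describing coderivatives goes back to Ioffe [7], and for locally Lipschitz $\Phi$ it is the classical scalarization formula, see [7, 12]. We show that for merely continuous $\Phi$ the answer is negative already when $m=2$, and we find how much continuity is needed. The threshold is the function from the law of the iterated logarithm,
$$\Lambda(r)=\sqrt{r\log\log(1/r)}.$$

We say that $\Phi$ *has modulus $\omega$ near $x$* if $\omega$ is nondecreasing and $|\Phi(x')-\Phi(x'')|\le\omega(d(x',x''))$ on a neighborhood of $x$. We say that $\Phi$ *satisfies* (H) *at $x$* if one of the following holds.

**(H1)** $\Phi$ has modulus $o(\Lambda(r))$ near $x$.

**(H2)** $X$ is a Banach space with an equivalent norm whose modulus of convexity is of power type $q\in[2,\infty)$, and $\Phi$ has modulus $O(\sqrt r\,\log^{1/(2q)}(1/r))$ near $x$.

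For brevity, "$X$ is smooth" will mean that $X$ is a $\beta$-smooth Banach space, or that $X$ is Asplund and $\beta$ is the Fréchet bornology. The subdifferential $D^-_{\beta,k}$ of rank $k$, the cones $N_G$ and $N_C$, and the slope $|\nabla h|$ are recalled in Section 2.

Given $f$, $\Phi$ and $\bar x\in\operatorname{dom}f$, put
$$E=\{(x,t,u);\ t\ge f(x),\ u=\Phi(x)\},\qquad \bar z=(\bar x,f(\bar x),\Phi(\bar x)),$$
and let $\Sigma_k(\lambda,y)$ be the set of $w^*$ limits of sequences
$$p_n\in D^-_{\beta,k}\big(\lambda_nf+\langle y_n,\Phi\rangle\big)(x_n),\qquad x_n\to_f\bar x,\quad \lambda_n>0,\quad(\lambda_n,y_n)\to(\lambda,y).$$

**Theorem 1.1.** *Let $X$ be smooth, let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $\Phi:X\to\mathbb R^m$ be continuous and satisfy* (H) *at $\bar x\in\operatorname{dom}f$. Then*
$$(p,-\lambda,-y)\in N_G(E,\bar z)\iff p\in\bigcup_{k>0}\mathrm{cl}^*\,\Sigma_k(\lambda,y),\tag{1}$$
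$$N_C(E,\bar z)=\overline{\mathrm{co}}^*\{(p,-\lambda,-y);\ p\in\Sigma_k(\lambda,y)\text{ for some }k\}.\tag{2}$$

For $m=0$, the cases $\lambda=1$ and $\lambda=0$ of (1) are the two formulae of [9], Theorem 1.6. For $f=0$ we obtain the scalarization formulae.

**Corollary 1.2.** *Let $X$ be smooth and let $\Phi:X\to\mathbb R^m$ be continuous and satisfy* (H) *at $\bar x$. Put*
$$\Sigma_k(y)=\{w^*\text{-}\lim p_n;\ p_n\in D^-_{\beta,k}\langle y_n,\Phi\rangle(x_n),\ x_n\to\bar x,\ y_n\to y\}.$$
*Then, at the point $(\bar x,\Phi(\bar x))$,*
$$N_G(\operatorname{gph}\Phi)=\bigcup_{k>0}\{(p,-y);\ p\in\mathrm{cl}^*\Sigma_k(y)\},\qquad N_C(\operatorname{gph}\Phi)=\overline{\mathrm{co}}^*\bigcup_{k>0}\{(p,-y);\ p\in\Sigma_k(y)\}.$$

Horizontal normals also underlie the multiplier rules for non-Lipschitz data of Borwein, Treiman and Zhu [3], Ngai and Théra [13], and Zhu [16]. Those rules use subgradients of the individual functions, each taken at its own point. The next result concerns the Lagrangian itself, as the rules for Lipschitz data do [4, 12].

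**Theorem 1.3.** *Let $X$ be a complete metric space, $f$ lower semicontinuous, $\Phi:X\to\mathbb R^m$ continuous and $Q\subset\mathbb R^m$ closed. Suppose that $\bar x\in\operatorname{dom}f$ is a local minimizer of $f$ subject to $\Phi(x)\in Q$, and that* (H) *holds at $\bar x$. Then there are $x_n\to_f\bar x$ and $(\lambda_n,y_n)\to(\lambda,y)$ such that $\lambda_n>0$, $\lambda^2+|y|^2=1$, $y\in N_G(Q,\Phi(\bar x))$ and*
$$|\nabla(\lambda_nf+\langle y_n,\Phi\rangle)|(x_n)\to0.$$
*If $X$ is smooth, one can also arrange that these functions have $\beta$-subgradients at $x_n$ whose norms tend to $0$.*

Both theorems rest on the following exchange of a minimum and a maximum.

**Proposition 1.4.** *Let $X$ be a complete metric space, let $h$ be lower semicontinuous, and let $\Phi:X\to\mathbb R^m$ satisfy* (H) *at $x_0\in\operatorname{dom}h$. Suppose that $h+\eta|\Phi-\Phi(x_0)|$ has a local minimum at $x_0$, where $\eta>0$. Then for every $\delta>0$ there are $x$ and $y$ with*
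$$d(x,x_0)<\delta,\qquad|h(x)-h(x_0)|<\delta,\qquad|y|\le2\eta,$$
*such that $h+\langle y,\Phi\rangle+\delta d(\cdot,x)$ has a local minimum at $x$.*

The moduli in (H) are sharp.

**Theorem 1.5.** *In each of the cases*

(i) *$X=c_0$ and $\omega(r)=\Lambda(r)$;*

(ii) *$X=\ell_q$, $2\le q<\infty$, and $\omega(r)=\sqrt r\log^\gamma(1/r)$ with $\gamma>1/(2q)$;*

(iii) *$X$ is any Banach space of dimension at least $3$ and $\omega(r)=\sqrt r\log^5(1/r)$;*

*there is a continuous mapping $(f,U):X\to\mathbb R^2$, vanishing at $0$ and having modulus $O(\omega)$ near $0$, such that $f+|U|^{3/2}$ has a local minimum at $0$, while*
$$|\nabla(f+sU)|(x)\to\infty\quad\text{as }x\to0,\text{ uniformly for }s\text{ in bounded sets.}\tag{3}$$
*Consequently, for smooth $X$ both formulae of Corollary 1.2 fail for $\Phi=(f,U)$. The conclusion of Theorem 1.3 fails on $X\times\mathbb R$ for a problem with one equality constraint of modulus $O(\omega)$.*

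**Remark.** In finite dimensions the case of modulus $o(\sqrt r)$ is elementary: the term $|\Phi(x)-\Phi(x_0)|^2$ in the proximal normal inequality is then $o(\|x-x_0\|)$. This argument already breaks down for Hölder mappings of order $1/2$. Our proof instead turns a failure of Proposition 1.4 into a nonconstant martingale with too regular paths. Building martingales from iterated convex combinations is a device borrowed from the theory of the Radon–Nikodým property [5].

For $X=\mathbb R^n$, $n\ge3$, our results show that the critical Hölder exponent is $1/2$. They do not determine the critical power of the logarithm, which lies between $1/4$ and $5$. We also do not decide whether any modulus is needed when $\dim X\le2$.

Section 2 collects the tools and proves Proposition 1.4 and Theorem 1.3. The representation formulae are derived in Section 3, and Theorem 1.5 is proved in Section 4.

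## 2. Preliminaries. Slopes and martingales

The Euclidean norm is $|\cdot|$, the closed ball is $B(x;r)$, and $x_n\to_fx$ means that $x_n\to x$ and $f(x_n)\to f(x)$. The letters $c,C$ denote positive constants that may change from line to line. The *slope* of $h$ at $x\in\operatorname{dom}h$ is
$$|\nabla h|(x)=\limsup_{x'\to x}\frac{(h(x)-h(x'))_+}{d(x,x')},$$
taken to be $0$ at isolated points.

Our terminology is that of [9]. For a bornology $\beta$, the topology $\beta^*$ on $X^*$ is that of uniform convergence on members of $\beta$. A function is *$\beta$-smooth* if it is $\beta$-differentiable with norm-to-$\beta^*$ continuous derivative. A space is *$\beta$-smooth* if it carries a Lipschitz $\beta$-smooth bump. We write $p\in D^-_{\beta,k}h(x)$ if $p=g'(x)$ for a $\beta$-smooth $g$, $k$-Lipschitz near $x$, such that $h-g$ has a finite local minimum at $x$. In the Asplund case $D^-_{\beta,k}h(x)$ consists of the Fréchet subgradients of norm at most $k$. In either case
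$$D^-_{\beta,k}h(x)\ne\emptyset\ \Longrightarrow\ |\nabla h|(x)\le k.\tag{4}$$
We put $N_{\beta,k}(S,x)=D^-_{\beta,k}\mathrm I_S(x)$, where $\mathrm I_S$ is the indicator function.

Three known facts about a smooth space $X$ will be used. The first may serve here as the definition of the cones of Ioffe and Clarke.

**(A)** ([9], Proposition 1.5 and formula (9).) For closed $S$ and $x\in S$,
$$N_G(S,x)=\bigcup_{k>0}\mathrm{cl}^*\{w^*\text{-}\lim p_n;\ p_n\in N_{\beta,k}(S,x_n),\ x_n\to x\},\qquad N_C(S,x)=\overline{\mathrm{co}}^*N_G(S,x).$$

**(B)** ([2]; [9], Theorem 2.6.) There is $\mu\ge1$ with the following property. Let $h$ be lower semicontinuous, let $g$ be $k$-Lipschitz near $x_0$, and let $h+g$ have a finite local minimum at $x_0$. For $l>\mu k$ and $\varepsilon>0$ there are $x,x'\in B(x_0;\varepsilon)$, $p\in D^-_{\beta,l}h(x)$ and $p'\in D^-_{\beta,l}g(x')$ with $|h(x)-h(x_0)|<\varepsilon$ and $\|p+p'\|<\varepsilon$.

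**(C)** ([9], Section 2.) Bounded sequences in $X^*$ have $w^*$ convergent subsequences.

A product of $X$ with a Euclidean space is again smooth. We give it the sum norm and the product bornology.

Conditions (H1) and (H2) enter through the next two statements. The first is a direct consequence of classical theorems on Brownian motion.

**Lemma 2.1.** *Let $(Z_t)_{0\le t\le T}$ be a continuous martingale in $\mathbb R^m$ with $Z_0=0$. Suppose that $|Z_t-Z_s|\le\omega(|t-s|)$ for all $s,t$, where $\omega=o(\Lambda)$ is nondecreasing. Then $Z=0$ almost surely.*

**Proof.** We may take $m=1$. By the Dambis–Dubins–Schwarz theorem ([14], Chapter V), $Z_t=W(\langle Z\rangle_t)$ for a Brownian motion $W$ on an enlarged probability space. By Khinchin's law of the iterated logarithm ([14], Chapter II) and Fubini's theorem, almost every path satisfies
$$\limsup_{r\downarrow0}\frac{|W(s+r)-W(s)|}{\Lambda(r)}=\sqrt2\quad\text{for almost all }s\ge0.$$
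Suppose that $\langle Z\rangle_T>0$ on such a path. The function $\tau(s)=\min\{t;\ \langle Z\rangle_t=s\}$ is increasing on $[0,\langle Z\rangle_T]$, so it has a finite derivative almost everywhere. Wherever it does,
$$|W(s+r)-W(s)|=|Z_{\tau(s+r)}-Z_{\tau(s)}|\le\omega(O(r))=o(\Lambda(r)),$$
a contradiction. Hence $\langle Z\rangle_T=0$ almost surely. $\square$

**Theorem 2.2.** (Markov convexity; Lee, Naor and Peres [10], see also [11].) *Let $X$ have an equivalent norm with modulus of convexity of power type $q$. There is $K$ such that every Markov chain $(X_j)_{j\in\mathbb Z}$ with finitely many values in $X$ satisfies*
$$\sum_{k\ge0}2^{-kq}\sum_j\mathbb E\|X_j-\widetilde X_j(j-2^k)\|^q\le K\sum_j\mathbb E\|X_j-X_{j-1}\|^q.\tag{5}$$
*Here $\widetilde X(i)$ agrees with the chain up to time $i$ and then evolves independently with the same, possibly time dependent, transition probabilities.*

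**Proof of Proposition 1.4.** Assume that $h(x_0)=0$, $\Phi(x_0)=0$, and that the conclusion fails for some $\delta$. Choose $T\in(0,\delta/2)$ so small that on $B(x_0;2T)$ the mapping $\Phi$ has the modulus $\omega$ given by (H), and
$$h\ge-\eta|\Phi|\ge-\delta/16.\tag{6}$$

*Step 1: one random move.* Let $0<r\le T$, $d(x,x_0)\le T$ and $h(x)\le\delta/2$. For $|y|\le2\eta$ put $L_y=h+\langle y,\Phi\rangle$. We claim that
$$\inf_{B(x;r)}L_y\le L_y(x)-\delta r/2.\tag{7}$$
Otherwise Ekeland's principle [6] gives $x'\in B(x;r/2)$ that minimizes $L_y+\delta d(\cdot,x')$ on $B(x;r)$ and satisfies $L_y(x')\le L_y(x)$. By (6), $-\delta/16\le h(x')\le\delta/2+\delta/4$. So $x'$ and $y$ satisfy the conclusion of the proposition, contrary to our assumption.

Let $A\subset\mathbb R\times\mathbb R^m$ be the convex hull of the points
$$(h(x')-h(x),\ \Phi(x')-\Phi(x)),\qquad x'\in B(x;r)\cap\operatorname{dom}h.$$
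By (7) and the minimax theorem,
$$\inf_{(a,b)\in A}(a+2\eta|b|)=\max_{|y|\le2\eta}\ \inf_{(a,b)\in A}(a+\langle y,b\rangle)\le-\delta r/2.$$
Thus, with $\kappa=\min\{\eta,\delta/4\}$, some $(a,b)\in A$ satisfies $a+\eta|b|\le-\kappa(r+|b|)$. Since $0\in A$, we may multiply this point by $r/(r+|b|)$. We obtain a finitely supported probability $\pi_x$ on $B(x;r)\cap\operatorname{dom}h$ under which the mean increments $a$ of $h$ and $b$ of $\Phi$ satisfy
$$|b|\le r,\qquad a+\eta|b|\le-\kappa r.\tag{8}$$

*Step 2: a martingale.* Let $N$ be a power of $2$ and $r=T/N$. Consider the Markov chain $X_0=x_0,X_1,\dots,X_N$ that moves from $x$ according to $\pi_x$ if $h(x)\le\delta/2$, and stays at $x$ otherwise. It takes finitely many values, and $d(X_i,X_j)\le|i-j|r$.

By (8), $\mathbb Eh(X_N)\le0$. Together with (6) this gives $\mathbb P(h(X_N)>\delta/2)\le1/9$. A chain that exceeds the level $\delta/2$ stays there. Hence at each step the rule $\pi_x$ is used with probability at least $1/2$.

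Let $b_j=\mathbb E(\Phi(X_{j+1})-\Phi(X_j)\mid X_j)$. Summation of (8) yields
$$\mathbb E\Big(h(X_N)+\eta\sum_{j<N}|b_j|\Big)\le-\kappa T/2.$$
The sequence $Z_j=\Phi(X_j)-\sum_{i<j}b_i$ is a martingale, and (6) gives $h(X_N)\ge-\eta|Z_N|-\eta\sum_{j<N}|b_j|$. Therefore
$$\mathbb E|Z_N|\ge\frac{\kappa T}{2\eta},\qquad|Z_i-Z_j|\le\omega(|i-j|r)+|i-j|r.\tag{9}$$
The lower bound does not depend on $N$.

*Step 3: the case* (H1). Regard $Z_j$ as the value of a process at time $jr$, and assign the value $0$ to the other dyadic multiples of $T$ in $[0,T]$. These processes take values in a countable product of compact balls, so their laws converge weakly along a subsequence as $N\to\infty$.

Both inequalities in (9) pass to the limit. So does the martingale property, since it can be tested with continuous functions of finitely many coordinates. The limit extends by uniform continuity to a continuous martingale on $[0,T]$ with $\mathbb E|Z_T|>0$ and modulus $\omega(2s)+s=o(\Lambda(s))$. This contradicts Lemma 2.1.

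*Step 4: the case* (H2). Extend $X_j$ and $Z_j$ to be constant for $j\le0$ and for $j\ge N$. The right side of (5) is at most $KNr^q$.

Fix $n=2^k\le N$, and put $s=nr$ and $D_j=\|X_j-\widetilde X_j(j-n)\|$. Let $\widetilde Z_j$ be formed from $\widetilde X(j-n)$ as $Z_j$ is formed from $X$. Given the past up to time $j-n$, the vectors $Z_j$ and $\widetilde Z_j$ are independent and equally distributed, with mean $Z_{j-n}$. Write $\operatorname{Av}=(2N)^{-1}\sum_{j=1}^{2N}\mathbb E$. Orthogonality of martingale increments and (9) give
$$\operatorname{Av}|Z_j-\widetilde Z_j|^2=2\operatorname{Av}|Z_j-Z_{j-n}|^2=\frac nN\,\mathbb E|Z_N|^2\ge cs.$$
Also $|Z_j-\widetilde Z_j|\le\omega(D_j)+2s$. Distinguishing the cases $D_j\le s^2$ and $D_j>s^2$, we have for small $s$
$$\omega(D_j)^2\le\omega(s^2)^2+CD_j\log^{1/q}(1/s).$$
Since $\omega(s^2)^2+s^2=o(s)$, there are $s_0$ and $c$, independent of $N$, such that $\operatorname{Av}D_j\ge cs\log^{-1/q}(1/s)$ for $s\le s_0$. By Jensen's inequality, the $k$-th term on the left of (5) is then at least $cNr^q/\log(1/s)$.

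The number $s$ takes all the values $T2^{-i}$, $0\le i\le\log_2N$. So (5) bounds the partial sums of a harmonic series as $N\to\infty$, a contradiction. $\square$

We now admit the multiplier $\lambda=0$. The passage to a strictly increasing function of $f$ in the next proof follows [9], Proposition 1.4.

**Lemma 2.3.** *Let $X$ be a complete metric space, $f$ lower semicontinuous and $(x_0,t_0)\in\operatorname{epi}f$. Let $g$ be Lipschitz near $x_0$ and let $\Phi$ satisfy* (H) *at $x_0$. Let $\lambda\ge0$, $y\in\mathbb R^m$ and $\varepsilon>0$, and suppose that*
$$(x,t)\mapsto\lambda t+\varepsilon|t-t_0|+\langle y,\Phi(x)\rangle+\varepsilon|\Phi(x)-\Phi(x_0)|+g(x)$$
*has a local minimum on $\operatorname{epi}f$ at $(x_0,t_0)$. Then for every $\delta>0$ there are $x$, $\lambda'>0$ and $y'$ with*
$$d(x,x_0)<\delta,\quad|f(x)-f(x_0)|<\delta,\quad|\lambda'-\lambda|\le2\varepsilon,\quad|y'-y|\le4\varepsilon,$$
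*such that $\lambda'f+\langle y',\Phi\rangle+g+\delta d(\cdot,x)$ has a local minimum at $x$.*

**Proof.** Upward translations map $\operatorname{epi}f$ into itself, so the hypothesis also holds with $f(x_0)$ in place of $t_0$. Normalize so that $t_0=f(x_0)=g(x_0)=0$ and $\Phi(x_0)=0$. Put
$$G=\langle y,\Phi\rangle+\varepsilon|\Phi|+g,\qquad\theta(t)=\begin{cases}(\lambda+\varepsilon)t,&t\ge0,\\(\lambda-\varepsilon)_+\,t,&t\le0.\end{cases}$$
Then $\theta\circ f+G\ge0$ near $x_0$. Indeed, when $f(x)$ is close to $0$ we use the hypothesis with $t=f(x)$, or with $t=0$ if $f(x)<0$ and $\lambda<\varepsilon$. At the remaining points near $x_0$, lower semicontinuity shows that $f$ exceeds a positive constant, while $G$ is small.

Mollifying $\theta$ and adding small multiples of $\arctan$, we find $C^1$ functions $\theta_j\to\theta$ uniformly, with $\theta_j'>0$ and $|\theta_j'-\lambda|\le2\varepsilon$. The functions $\theta_j\circ f$ are lower semicontinuous. For large $j$, Ekeland's principle gives local minimizers $v_j\to x_0$ of $\theta_j\circ f+G+\frac\delta3d(\cdot,v_j)$ with $\theta_j(f(v_j))+G(v_j)\le\theta_j(0)$. This inequality and lower semicontinuity imply $f(v_j)\to0$.

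Fix a large $j$, put $v=v_j$ and $\lambda'=\theta_j'(f(v))$, and let $\Delta$ denote increments from $v$. Near $v$ we have
$$\Delta(\theta_j\circ f)\ge-R,\qquad R=\Delta G+\tfrac\delta3d(\cdot,v)=O\big(d(\cdot,v)+|\Delta\Phi|\big).$$
Applying the increasing $C^1$ function $\theta_j^{-1}$ gives $\lambda'\Delta f\ge-R-o(|R|)$. Hence $h+2\varepsilon|\Phi-\Phi(v)|$ has a local minimum at $v$, where
$$h=\lambda'f+\langle y,\Phi\rangle+g+\tfrac{2\delta}3d(\cdot,v).$$
Apply Proposition 1.4 with $\eta=2\varepsilon$ and a sufficiently small tolerance, at most $\delta/3$. The triangle inequality gives the required local minimum at the resulting point $x$. Finally, $f(x)$ is close to $f(v)$ because $\lambda'>0$ and $h-\lambda'f$ is given by a continuous function. $\square$

**Proof of Theorem 1.3.** Let $f(\bar x)=0$. We use a penalization of the kind found in [4], Section 6.1:
$$\varphi_n=\big((f+n^{-2})_+^2+\operatorname{dist}(\Phi,Q)^2\big)^{1/2}.$$
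This function is lower semicontinuous and positive on a fixed ball around $\bar x$, and $\varphi_n(\bar x)=n^{-2}$. For large $n$, Ekeland's principle gives a local minimizer $v_n\in B(\bar x;1/n)$ of $\varphi_n+n^{-1}d(\cdot,v_n)$ with $\varphi_n(v_n)\le n^{-2}$. In particular $f(v_n)\le0$, so $v_n\to_f\bar x$.

Let $u_n$ be a point of $Q$ nearest to $\Phi(v_n)$, and put
$$\psi_n(t,u)=\big((t+n^{-2})_+^2+|u-u_n|^2\big)^{1/2}.$$
Then $\psi_n(t,\Phi(x))+n^{-1}d(x,v_n)$ has a local minimum on $\operatorname{epi}f$ at $(v_n,f(v_n))$. The function $\psi_n$ is differentiable at $(f(v_n),\Phi(v_n))$. Its gradient there is a unit vector $(\lambda_n^0,y_n^0)$, where $\lambda_n^0\ge0$ and $y_n^0$ is a proximal normal to $Q$ at $u_n$.

Apply Lemma 2.3 with $g=n^{-1}d(\cdot,v_n)$ and $\varepsilon=\delta=1/n$. We get $x_n\to_f\bar x$, $\lambda_n>0$ and $y_n$ such that $(\lambda_n,y_n)-(\lambda_n^0,y_n^0)\to0$ and
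$$\lambda_nf+\langle y_n,\Phi\rangle+2n^{-1}d(\cdot,x_n)$$
has a local minimum at $x_n$. Passing to a subsequence proves the first assertion. The second follows from (B) and (4). $\square$

## 3. G-normals and Clarke normals

The following is the counterpart of [9], Proposition 1.4, for several functions.

**Lemma 3.1.** *Let $X$ be smooth, $f$ lower semicontinuous, and $\Phi$ continuous and satisfying* (H) *at $x_0$. Let $(p,-\lambda,-y)\in N_{\beta,k}(E,z_0)$, where $z_0=(x_0,t_0,\Phi(x_0))$, and put $l=\mu(k+2)$. Then for every $\varepsilon>0$ and every $\beta^*$ neighborhood $V$ of $0$ there are $x$, $\lambda'>0$, $y'$ and*
$$p'\in D^-_{\beta,l}\big(\lambda'f+\langle y',\Phi\rangle\big)(x)\cap(p+V)$$
*such that $\|x-x_0\|$, $|f(x)-f(x_0)|$, $|\lambda'-\lambda|$ and $|y'-y|$ are all less than $\varepsilon$.*

**Proof.** Since $E$ contains the upward ray from $z_0$, we have $\lambda\ge0$. In the $\beta$-smooth case let $G$ be a function defining the given normal, and put $g_0=G(\cdot,t_0,\Phi(x_0))$. The partial derivatives of $G$ in $(t,u)$ are continuous, so as $(x,t,u)\to z_0$,
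$$G(x,t,u)=g_0(x)-\lambda(t-t_0)-\langle y,u-\Phi(x_0)\rangle+o\big(|t-t_0|+|u-\Phi(x_0)|\big).$$
In the Asplund case put $g_0=p$. In both cases, for every $\eta>0$ the hypothesis of Lemma 2.3 holds with $\eta$ in place of $\varepsilon$ and with $g=-g_0+\eta\|\cdot-x_0\|$.

Taking $\delta=\eta$ in that lemma, we get $x_1$, $\lambda'>0$ and $y'$ such that the sum of
$$\lambda'f+\langle y',\Phi\rangle\quad\text{and}\quad g_1=-g_0+\eta\|\cdot-x_0\|+\eta\|\cdot-x_1\|$$
has a local minimum at $x_1$. For small $\eta$ the function $g_1$ is $(k+1)$-Lipschitz near $x_1$. Comparing directional derivatives shows that each subgradient of $g_1$ at a point $x'$ lies within $2\eta$ of $-g_0'(x')$.

By (B) we find $x,x'$ arbitrarily close to $x_1$, with $f(x)$ arbitrarily close to $f(x_1)$, and $p'\in D^-_{\beta,l}(\lambda'f+\langle y',\Phi\rangle)(x)$ with $\|p'-g_0'(x')\|\le3\eta$. As $g_0'$ is norm-to-$\beta^*$ continuous and $g_0'(x_0)=p$, it remains to take $\eta$ small. $\square$

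**Proof of Theorem 1.1.** Let $p\in D^-_{\beta,k}(\lambda f+\langle y,\Phi\rangle)(x)$ with $\lambda>0$. Then $(p,-\lambda,-y)$ is a normal to $E$ at $(x,f(x),\Phi(x))$ of rank $\max\{k,\lambda,|y|\}$. Indeed, if $g$ defines $p$, the function $g(x')-\lambda t-\langle y,u\rangle$ defines this normal; the Asplund case is immediate. By (A), this proves the implication $\Leftarrow$ in (1).

Conversely, let $(p,-\lambda,-y)\in N_G(E,\bar z)$. Take the corresponding $k$ from (A) and put $l=\mu(k+2)$. Fix a $w^*$ closed convex neighborhood $V$ of $0$ in $X^*$. By (A), for each $n$ there is a normal of rank $k$, at a point $(v_n,t_n,\Phi(v_n))\in E$ within $1/n$ of $\bar z$, that belongs to
$$(p+\tfrac12V)\times B((-\lambda,-y);1/n).$$
Since $f(v_n)\le t_n$, lower semicontinuity gives $v_n\to_f\bar x$. Condition (H) holds at $v_n$ for large $n$. Lemma 3.1 therefore yields
$$p_n\in D^-_{\beta,l}\big(\lambda_nf+\langle y_n,\Phi\rangle\big)(x_n)\cap(p+V)$$
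with $x_n\to_f\bar x$, $\lambda_n>0$ and $(\lambda_n,y_n)\to(\lambda,y)$. By (C), a subsequence of $(p_n)$ converges to a point of $\Sigma_l(\lambda,y)\cap(p+V)$. As $l$ does not depend on $V$, we get $p\in\mathrm{cl}^*\Sigma_l(\lambda,y)$.

This proves (1). Taking $w^*$ closed convex hulls gives (2). $\square$

**Proof of Corollary 1.2.** Let $f=0$, so that $\Sigma_k(1,y)=\Sigma_k(y)$. If $(p,-y)$ is a normal of rank $k\ge1$ to $\operatorname{gph}\Phi$ at $(x,u)$, then $(p,-1,-y)$ is a normal of rank $k$ to $E$ at $(x,0,u)$. Conversely, fixing the variable $t$ turns a normal $(p,-\lambda,-y)$ to $E$ into a normal $(p,-y)$ to $\operatorname{gph}\Phi$ of the same rank. By (A), $(p,-y)\in N_G(\operatorname{gph}\Phi)$ if and only if $(p,-1,-y)\in N_G(E,\bar z)$. Now use (1), and then take $w^*$ closed convex hulls. $\square$

## 4. Sharpness of the moduli

Both constructions use expansions in base $4$ with redundant digits. For $\xi\in[-4,4]^{\mathbb N}$ and $k\ge0$ put
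$$T_k=\sum_{j>k}4^{-j}\xi_j,\qquad\tau_k=4^kT_k,\qquad U=T_0.$$
Then $|\tau_k|\le4/3$ and $\xi_{k+1}=4\tau_k-\tau_{k+1}$. Hence, for $\sigma=\pm1$,
$$\xi_{k+1}=4\sigma\ \Longrightarrow\ \sigma\tau_k\ge2/3.\tag{10}$$
Let $e_k$ be the unit vectors, and for $k\ge1$ call $v_k=e_k-4e_{k+1}$ the *carry* at place $k$. Adding $tv_k$ to $\xi$ replaces $\tau_k$ by $\tau_k-t$. It leaves $U$ and all other $\tau_j$ unchanged.

The function $f+sU$ will be decreased either by carries or by one of two opposite changes of a remote digit. In the second case we estimate the mean of the two increments, from which the term $sU$ cancels.

**Proof of Theorem 1.5, cases (i) and (ii).** Put $\nu=0$ in case (i), and choose $\nu\in(1/q,2\gamma)$ in case (ii). Let
$$a_k=6\log(k+1),\qquad l_k=16^{-k}k^{-\nu}/a_k,\qquad M=\{x\in X;\ |x_k|\le4l_k\text{ for all }k\}.$$
On $M$ use the digits $\xi_k=x_k/l_k$, and define
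$$P=\sum_{k\ge1}\frac{16^{-k}}{k^2a_k^2}\big(\cosh(a_k\tau_k)-1\big).$$
Let $R:X\to M$ be the coordinatewise truncation. It is $1$-Lipschitz and constant on each segment $[x,Rx]$. Extend $U$ and $P$ to $X$ by composing with $R$, and set
$$f(x)=P(x)-|U(x)|^{3/2}+\|x-Rx\|^{1/2}.$$
Clearly $f+|U|^{3/2}\ge0$, with equality at $0$.

*The modulus.* Let $x,x'\in M$ and $l_{n+1}<r=\|x-x'\|\le l_n$. For small $r$ we have $n\le\log(1/r)$, and for every $k$
$$|T_k(x)-T_k(x')|\le\sum_{j\le n}4^{-j}\frac{l_n}{l_j}+8\sum_{j>n}4^{-j}\le C4^{-n}\le C\Lambda(r)\log^{\nu/2}(1/r).$$
As a function of $T_k$, the $k$-th term of $P$ has Lipschitz constant at most $4^{-k}(k+1)^8$. These constants are summable, so $(f,U)$ has modulus $O(\omega)$.

*The slope.* Let $\|x\|<4l_1$ and $s\in\mathbb R$, and write $\alpha=|\nabla(f+sU)|(x)$. There are three cases.

(a) If $x\notin M$, moving towards $Rx$ gives $\alpha\ge\frac12\|x-Rx\|^{-1/2}\ge\frac12\|x\|^{-1/2}$.

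(b) Suppose that $x\in M$ has a digit $\pm4$, and let $\xi_{k+1}=4\sigma$ be the first one. Then $k\ge1$ and $|\xi_k|<4$. For small $t>0$ the digits $\xi+t\sigma v_k$ define a point of $M$ within $2tl_k$ of $x$. By (10),
$$\alpha\ge\tfrac12k^{-2}\sinh(2a_k/3)\ge k^2/4.$$
Since $4l_{k+1}\le\|x\|$, this bound tends to infinity as $x\to0$.

(c) Suppose that $x\in M$ and $|\xi_k|<4$ for all $k$. Put
$$S=\sum_{k\ge1}k^{-2}\cosh(a_k\tau_k)\in(0,\infty].$$
Fix $n$ and add $t\sum_{k\le n}16^ka_k\operatorname{sign}(\tau_k)\,v_k$ to $\xi$. For small $t>0$ the point stays in $M$, and its $j$-th coordinate changes by at most $2tj^{-\nu}$. By the choice of $\nu$, it moves by at most $Kt$ in norm, with $K$ independent of $n$ and $x$. Meanwhile $P$ decreases at the rate $\sum_{k\le n}k^{-2}|\sinh(a_k\tau_k)|$. Letting $n\to\infty$ and using $|\sinh|\ge\cosh-1$, we get
$$K\alpha\ge S-2.\tag{11}$$

If $S=\infty$, then $\alpha=\infty$. Let $S<\infty$. For large $k$ we have $e^{a_k|\tau_k|}\le k^2$, so $|\tau_k|\le1/3$. Hence $|\xi_n|\le5/3$ for large $n$, and both sequences $\xi\pm e_n/a_n$ define points of $M$.

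Put $h=4^{-n}/a_n$. These two points lie within $h^2$ of $x$. Passing to them changes $T_k$ by $\pm h$ for $k<n$ and leaves the other $T_k$ unchanged. Since $a_k4^kh\le1$ for $k<n$, the mean of the two increments of $P$ is
$$\sum_{1\le k<n}\frac{16^{-k}}{k^2a_k^2}\cosh(a_k\tau_k)\big(\cosh(a_k4^kh)-1\big)\le Sh^2.$$
The mean increment of $|U|^{3/2}$, divided by $h^2$, tends to $\frac38|U(x)|^{-1/2}$, which is $+\infty$ if $U(x)=0$. Thus $\alpha\ge\frac38|U(x)|^{-1/2}-S$. Adding (11) gives
$$(K+1)\alpha\ge\tfrac38|U(x)|^{-1/2}-2.$$

Since $U(x)\to0$ as $x\to0$, the three cases prove (3). $\square$

In finite dimensions there is no room for infinitely many real digits. We use integer digits instead and realize each carry by an arc.

**Proof of Theorem 1.5, case (iii).** It suffices to treat $X=\mathbb R^3=\mathbb R\times\mathbb C$, since the example can be composed with a continuous linear surjection onto $\mathbb R^3$. For $\xi\in\{-4,\dots,4\}^{\mathbb N}$ put
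$$l_k=16^{-k}k^{-3},\qquad J(\xi)=\sum_{k\ge1}l_k\xi_k,\qquad P(\xi)=\sum_{k\ge1}\frac{T_k^2}{4k^2}.$$
If $\xi$ and $\xi'$ first differ at place $k$, then
$$|J(\xi)-J(\xi')|\ge\tfrac7{15}l_k,\qquad|U(\xi)-U(\xi')|+|P(\xi)-P(\xi')|\le C4^{-k}.\tag{12}$$
We identify $\xi$ with the point $(J(\xi),0)$ and call it a *vertex*.

Whenever $k\ge1$, $\xi_{k+1}=4\sigma$ and $|\xi_k|<4$, the sequence $\xi^+=\xi+\sigma v_k$ is also a vertex. We have $U(\xi^+)=U(\xi)$ and, by (10),
$$\frac{16^{-k}}{12k^2}\le P(\xi)-P(\xi^+)=\frac{16^{-k}(2\sigma\tau_k-1)}{4k^2}\le16^{-k}.\tag{13}$$
Join $\xi$ to $\xi^+$ by the arc *of type* $(k,\sigma)$
$$\Gamma(t)=\Big((1-t)J(\xi)+tJ(\xi^+),\ \ l_k\,\hat t\,\exp\frac{i\sigma}{k+t/2}\Big),\qquad0\le t\le1,\quad\hat t=\min\{t,1-t\}.$$
It is $3l_k$-Lipschitz, and $J(\xi^+)-J(\xi)=\sigma(l_k-4l_{k+1})$ depends only on its type. For $0<t<1$ the second coordinate of $\Gamma(t)$ is nonzero and determines $k$, $\sigma$ and $t$. The first coordinate then determines $\xi$. So the arcs meet only at vertices.

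The set $M$ of all vertices and arcs is compact, because $l_k\to0$. Define $U$ and $P$ on the arcs by
$$U(\Gamma(t))=U(\xi),\qquad P(\Gamma(t))=P(\xi^+)+\sqrt{1-t}\,\big(P(\xi)-P(\xi^+)\big).$$

*The modulus on $M$.* Let $x,x'\in M$ be at a small distance $r$, and put $L=\log(1/r)$. By considering $k\le L$ and $k>L$ separately, we see that for $0\le t\le1$ and fixed $b>0$
$$16^{-k}t\le Ck^br\ \Longrightarrow\ 16^{-k}t\le C'rL^b.\tag{14}$$
By (12) and (14), $U$ and $P$ have modulus $C\sqrt r\,L^{3/2}$ on the vertices.

For the general case, let $x=\Gamma(t)$ be interior to an arc of type $(k,\sigma)$ starting at $\xi$. If $w,w'\in\mathbb C$ make an angle $\vartheta\in[0,\pi]$, then
$$|w-w'|\ge\max\big\{\,\big||w|-|w'|\big|,\ (|w|+|w'|)\sin(\vartheta/2)\big\}.\tag{15}$$
We apply this to the second coordinates of $x$ and $x'$. If $x'$ is interior to an arc of a different type, the angle is at least $ck^{-2}$. If it is interior to an arc of the same type, with parameter $t'$, the angle is at least $ck^{-2}|t-t'|$.

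Suppose first that the types agree and $|t-t'|\le1/2$. Then $r\ge cl_kk^{-2}|t-t'|$. This follows from the first term in (15) when $t,t'$ lie on the same side of $1/2$, and from the second term otherwise. By (14), $16^{-k}|t-t'|\le CrL^5$. The initial vertices of the two arcs are therefore within $CrL^5$ of each other, and so are the terminal ones. By (13), changing $t$ to $t'$ on one arc changes $P$ by at most $16^{-k}|t-t'|^{1/2}\le C(rL^5)^{1/2}$.

In all other cases, including that of a vertex $x'$, (15) gives $r\ge cl_kk^{-2}\hat t$. Thus $16^{-k}\hat t\le CrL^5$. Replacing $x$ by an endpoint of its arc moves it by at most $CrL^5$ and changes $P$ by at most $C(rL^5)^{1/2}$. The same applies to $x'$.

In either situation the estimate for vertices shows that $U$ and $P$ have modulus $C\sqrt r\,L^4$ on $M$.

*Extension.* Choose a concave increasing modulus $\omega_1$ for $U$ and $P$ on $M$ that equals $C\sqrt r\log^4(1/r)$ for small $r$. Extend both functions by McShane's formula,
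$$U(x)=\inf_{z\in M}\{U(z)+\omega_1(|x-z|)\},\qquad P(x)=\inf_{z\in M}\{P(z)+\omega_1(|x-z|)\}.$$
The extensions have modulus $\omega_1$, and $P\ge0$. Let $\omega$ be concave, increasing and equal to $\sqrt r\log^5(1/r)$ for small $r$, and put
$$f=P-U^2+\omega(\operatorname{dist}(\cdot,M)).$$
Then $(f,U)$ has modulus $O(\omega)$ near $0$ and $f+U^2\ge0$. In particular, $f+|U|^{3/2}$ has a local minimum at $0$.

*The slope.* Let $x$ be close to $0$ and $\alpha=|\nabla(f+sU)|(x)$.

(a) Let $r=\operatorname{dist}(x,M)>0$. Moving a distance $t<r$ towards a nearest point of $M$ reduces the distance to $r-t$. By concavity, it changes $U$ and $P$ by at most $\omega_1(r)-\omega_1(r-t)$. So
$$\alpha\ge\omega'(r)-(1+2|U(x)|+|s|)\,\omega_1'(r).$$
As $r\le|x|$, this tends to infinity as $x\to0$, uniformly for bounded $s$.

(b) Let $x=\Gamma(t)$, $0\le t<1$, lie on an arc of type $(k,\sigma)$. Moving forward along the arc and using (13), we get
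$$\alpha\ge\frac{k}{72\sqrt{1-t}}.$$
For each $K$, the points $\Gamma(t)$ with $k/\sqrt{1-t}\le K$ form a compact set. This set does not contain $0$, since no arc starts at the zero sequence. Hence the bound tends to infinity as $x\to0$.

(c) Let $x$ be a vertex $\xi$ at which no arc starts. As $x$ is close to $0$, (12) gives $\xi_1=0$. Then no digit equals $\pm4$, for the first such digit would start an arc. So $\xi\pm e_n$ are vertices for every $n$, at distance $l_n$ from $x$. The mean of the two increments of $f+sU$ is
$$16^{-n}\Big(\sum_{1\le k<n}\frac1{4k^2}-1\Big)\le-\tfrac12\,16^{-n}=-\tfrac12n^3l_n.$$
Thus $\alpha=\infty$, and (3) is proved. $\square$

**Proof of the last assertions of Theorem 1.5.** Let $\Phi=(f,U)$. On $\operatorname{gph}\Phi$ the $C^1$ function $(x,t,u)\mapsto-t-|u|^{3/2}$ has a local maximum at the origin. Hence $(0,-y)$ with $y=(1,0)$ belongs to $N_G(\operatorname{gph}\Phi)$ and to $N_C(\operatorname{gph}\Phi)$ there.

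On the other hand, (3) and (4) show that $\Sigma_k(y)=\emptyset$ for all $k$ whenever $y_1>0$. The right sides of both formulae in Corollary 1.2 therefore lie in the $w^*$ closed half-space $\{(p,-y);\ y_1\le0\}$, and both formulae fail.

Finally, the origin of $X\times\mathbb R$ is a local solution of the problem
$$\text{minimize }\ f(x)+|w|^{3/2}\quad\text{subject to}\quad U(x)-w=0.$$
Suppose that the conclusion of Theorem 1.3 held, with Lagrangians
$$\lambda_n\big(f(x)+|w|^{3/2}\big)+y_n\big(U(x)-w\big)$$
and points $(x_n,w_n)\to0$. Their derivatives in $w$ would tend to $0$, so $y_n\to0$ and $\lambda_n\to1$. By (3), their slopes in $x$ would then tend to infinity, a contradiction. $\square$
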